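\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\title{Sharing an Individual Multiple Access Channel with Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\vr{\mathbf}
\def\E{\mathbb{E}}
\def\Sh{\mathrm{Sh}}
\def\cA{\mathcal{A}}
\def\cE{\mathcal{E}}
\def\cP{\mathcal{P}}
\def\cX{\mathcal{X}}
\def\cY{\mathcal{Y}}

\begin{document}
\maketitle

\begin{abstract}
Several users transmit over a finite-alphabet channel for which no model is given, using feedback, common randomness and a prescribed product prior. The input and output sequences define a rate region a-posteriori, and we ask which of its points can be delivered. We characterize by one inequality the continuous, sum-rate optimal allocations that can be guaranteed at all times. We then study guarantees that hold for all alphabets and priors. Among the continuous, symmetric, sum-rate optimal rules that depend only on the region, the Shapley value is the only achievable one. For two users, a fraction $\alpha$ of the best equal rate and a fraction $\beta$ of the best sum rate can be guaranteed together if and only if $\alpha\le 2/3$, $\beta\le1$ and $2\alpha+\beta\le2$. For $m$ users the best $\alpha$ is $1/m$ if the sum rate must be optimal. Without this requirement, and with zero-rate feedback, its order lies between $(m\log m)^{-1/2}$ and $m^{-1/2}$.
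\end{abstract}

\section{Introduction}
Lomnitz and Feder \cite{LF,LFfull} introduced the \emph{individual channel}, in which nothing is assumed about the way the output arises from the input. Extending results on individual noise and state sequences \cite{SF,Eswaran}, they showed that a single transmitter with common randomness and zero-rate feedback can deliver the empirical mutual information between the two sequences. The underlying reason is convexity: a system that keeps up with the channel piece by piece is never behind the rate computed at the end. They also pointed out that the rate function of an adaptive system, unlike a capacity, is partly a matter of choice.

With several transmitters a choice cannot be avoided. The sequences now define a region of rates, and some rule must select a point in it. If the channel is known, every point is achievable and the selection is a question of policy. Over an individual channel the region becomes known only when the transmission is over. This paper asks which selections remain possible.

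Consider two users with fair binary inputs. During the first half of the block the output is $x_1\oplus x_2$. During the second half it is written in a separate alphabet, and it is a constant, or $x_1$, or $x_2$. The largest equal rate in the empirical region is $1/4$ in the first case and $1/2$ in the other two. Can one system deliver this rate in all three cases?

It cannot, even with perfect feedback. The first case forces the receiver to spend everything it heard on $n/4$ bits of each message, and then user 1 cannot catch up if only user 2 is heard later. We show that this obstacle determines the allocation. Among continuous symmetric rules that select a point of maximal sum rate from the region, only the Shapley value is achievable for all alphabets and priors. We also study how close one can come to equal rates by giving up some of the sum rate.

\section{Overview of the main results}
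Theorem \ref{th:char} is the multiuser form of the convexity used in \cite{LF}. A continuous sum-rate optimal allocation can be guaranteed at all times exactly when it obeys the following restriction: no continuation of the channel raises the number of bits promised to a set of users by more than that continuation can carry for them. Theorem \ref{th:shapley} derives the Shapley value from this restriction, even when the guarantee is required only at the end of the block. No additivity or monotonicity axiom is imposed on the rule.

Theorems \ref{th:two} and \ref{th:many} concern equal rates. A sum-rate optimal system must decode all it receives, since the channel may die at any moment. A system that gives up some sum rate can keep undecoded collisions, and let the future decide whom they will serve. For two users this raises the guaranteed fraction of the equal rate from $1/2$ to $2/3$. For $m$ users and zero-rate feedback it raises the fraction from $1/m$ to $m^{-1/2+o(1)}$. The limit comes from channels in which undecoded collisions of strong users hide the signals of weak users.

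All our schemes use one random tree code. Each user encodes a prefix of its message, and the feedback only determines how long this prefix is.

Rate functions for one transmitter are studied in general in \cite{LFgen}. The rateless multiple access codes of \cite{Niesen,Yavas} assume a channel that stays fixed during the transmission. For a known channel, the Shapley value was proposed as a fair operating point by Madiman \cite{Madiman}, and time-consistent fair allocations for Markov channels are studied in \cite{ACM}. The ratio $1/m$ also appears in online max-min allocation of goods \cite{KS}, where every item is assigned on arrival. Online packing of polymatroid bases \cite{CCZ} has a ratio polylogarithmic in the integer rank, a parameter with no bound in terms of $m$ in our problem. We know of no earlier result on which points of an empirical multiple access region can be delivered.

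Several tools are borrowed. Randomly placed pilots are used in \cite{SF,Eswaran}, tree codes for multiple access in \cite{CS}, stored collisions in \cite{GK}, and geometric guesses of an unknown optimum in \cite{CCZ}. Lemma \ref{lem:conv} is a genie argument of the kind used for random access in \cite{MFT}. The induction in Theorem \ref{th:shapley} adapts that of Young \cite{Young}. The last converse uses the pinning argument of \cite{Montanari,RT}.

\section{Definition of a variable rate multiple access system with feedback}
The users are $N=\{1,\ldots,m\}$, $m\ge2$. A \emph{setting} consists of finite input alphabets $\cX_i$, strictly positive priors $Q_i$, and a finite output alphabet $\cY$ with $|\cY|\ge2$. Put $\cX=\prod_i\cX_i$ and $Q=\prod_iQ_i$. Logarithms are to base 2. For a vector $r$ we write $r(S)=\sum_{i\in S}r_i$. Vector inequalities, and addition of a scalar to a vector, are coordinatewise.

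A \emph{rank function} is a nondecreasing submodular function $u$ on the subsets of $N$ with $u(\emptyset)=0$. We write $u(i)$ for $u(\{i\})$. Its region and its largest equal rate are
\[
\cP(u)=\{r\ge0:\ r(S)\le u(S)\ \text{for all }S\},\qquad \sigma(u)=\min_{S\ne\emptyset}\frac{u(S)}{|S|}.
\]
Each ordering of the users defines a \emph{corner} $r_i=u(S_i\cup\{i\})-u(S_i)$, where $S_i$ is the set of users preceding $i$. Corners lie in $\cP(u)$ and satisfy $r(N)=u(N)$. Their average is the \emph{Shapley value} $\Sh(u)$. For a stochastic matrix $W$ from $\cX$ to $\cY$,
\[
I_W(S)=I(X_S;Y|X_{S^c}),\qquad (X,Y)\sim Q\times W,
\]
is a rank function (see \cite{Madiman} for these facts). It is convex in $W$, and affine on mixtures of channels that use disjoint output letters.

User $i$ has a message $\vr w_i\in\{0,1\}^\infty$. All parties share a random variable $Z$. After time $k$ the receiver broadcasts a feedback symbol $f_k\in\mathcal F_k$, a function of $(\vr y^k,Z)$. The input of user $i$ at time $k$ is a function of $(\vr w_i,Z,\vr f^{k-1})$. As in \cite{LF}, we require $\vr X\sim Q^n$ for every fixed $\vr w$ and $\vr y$. At time $k$ the receiver computes from $(\vr y^k,Z)$ a binary string for each user, of length $nR_i^{(k)}$. We write $R=R^{(n)}$.

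The \emph{empirical channel} $\hat W_k$ is the conditional type of $\vr y^k$ given $\vr x^k$, with uniform rows for inputs that did not occur. We write $\hat I=I_{\hat W_n}$, and call $\cP(\hat I)$ the empirical region.

A \emph{guarantee} is a list of lower bounds on rates in terms of empirical channels. It is \emph{achievable} if for every $\epsilon>0$ and all large $n$ there are a system and a set $J\subset\cX^n$ with $Q^n(J)\le\epsilon$ such that the following holds. For all $\vr w$, $\vr y$ and $\vr x\notin J$, with conditional probability at least $1-\epsilon$ given $\vr X=\vr x$, the strings to which the guarantee refers are prefixes of the messages and all the bounds hold up to an additive $\epsilon$. The feedback has \emph{zero rate} if also $\sum_k\log|\mathcal F_k|\le\epsilon n$.

A \emph{rate function} is a continuous map $\psi$ from channels to $\mathbb R_+^m$, and $\psi_S=\sum_{i\in S}\psi_i$. It is \emph{sum-rate optimal} if $\psi_N(W)=I_W(N)$ for all $W$. It is \emph{achievable} if the guarantee $R\ge\psi(\hat W_n)$ is. It is \emph{achievable at all times} if the guarantee ``$R^{(k)}\ge\frac kn\psi(\hat W_k)$ for all $k\le n$'' is.

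\section{Statement of the main results}
\begin{theorem}\label{th:char}
In any setting, a sum-rate optimal rate function $\psi$ is achievable at all times if and only if
\begin{equation}\label{eq:char}
\psi_S\big(tW+(1-t)V\big)\le t\,\psi_S(W)+(1-t)\,I_V(S)
\end{equation}
for all $S\subset N$, all channels $W,V$ and all $t\in[0,1]$.
\end{theorem}

A \emph{symmetric rule} is a continuous map $\Phi$ from rank functions to $\mathbb R_+^m$ such that $\sum_i\Phi_i(u)=u(N)$, and $\Phi_i(u)=\Phi_j(u)$ whenever $u$ is invariant under exchanging $i$ and $j$.

\begin{theorem}\label{th:shapley}
Let $\Phi$ be a symmetric rule. The rate function $W\mapsto\Phi(I_W)$ is achievable in every setting if and only if $\Phi(I_W)=\Sh(I_W)$ for every channel in every setting. In that case it is achievable at all times.
\end{theorem}

For $\alpha,\beta\ge0$, the \emph{$(\alpha,\beta)$ guarantee} is
\[
\min_iR_i\ge\alpha\,\sigma(\hat I),\qquad R(N)\ge\beta\,\hat I(N).
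\]

\begin{theorem}\label{th:two}
For $m=2$, the $(\alpha,\beta)$ guarantee is achievable in every setting if and only if $\alpha\le2/3$, $\beta\le1$ and $2\alpha+\beta\le2$.
\end{theorem}

\begin{theorem}\label{th:many}
(a) The $(\alpha,1)$ guarantee is achievable in every setting if and only if $\alpha\le1/m$.

(b) Let $\alpha_m$ be the supremum of all $\alpha$ for which the $(\alpha,0)$ guarantee is achievable with zero-rate feedback in every setting. Then
\[
\frac1{300\sqrt{m\log m}}\le\alpha_m\le\frac{18}{\lfloor\sqrt m\rfloor}.
\]
\end{theorem}

For fixed $\epsilon$, all the direct parts use $O(\log n)$ feedback bits in total. All the converses allow unlimited feedback, except the upper bound in Theorem \ref{th:many}(b).

\section{The proposed rate adaptive scheme}\label{sec:scheme}
\subsection{Schedules}
The block is cut into $B$ frames of equal length, up to rounding. Put $\Delta=(\log|\cY|)/B$ and assume $\Delta<1/4$. Each frame is shared by finitely many streams with fixed positive shares $\lambda_h$ that sum to 1. Stream $h$ in frame $b$ is the \emph{packet} $e=(b,h)$. At the end of frame $b$ the receiver forms a channel estimate $W_b$. Put
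\[
u_b=I_{W_b}/B,\qquad u_e=\lambda_hu_b,\qquad v_b=u_1+\dots+u_b,\qquad \bar W_b=(W_1+\dots+W_b)/b .
\]
Then $u_b(N)\le\Delta$, and $v_B\ge I_{\bar W_B}$ by convexity.

A \emph{schedule} assigns to each packet $e$ of frame $b$ a vector of prefix lengths $L(e)\in\mathbb R_+^m$, as a function of $W_1,\ldots,W_{b-1}$. After frame $b$ it names a target $p=p(b)\in\mathbb R_+^m$, as a function of $W_1,\ldots,W_b$. Let $\cE$ be the set of packets of frames $1,\ldots,b$ with $L(e)\le p+\Delta$. The target must satisfy
\begin{equation}\label{eq:support}
\sum_{e\in\cE}u_e\big(\{i:L_i(e)>j_i\}\big)\ \ge\ \sum_i(p_i-j_i)^+-\Delta\qquad\text{for all }j\in\mathbb R_+^m .
\end{equation}
Targets that we do not specify are zero.

We usually verify \eqref{eq:support} by a \emph{covering}. Choose a point $r(e)\in\cP(u_e)$ for each $e\in\cE$, and let $e$ cover, for each user $i$, a subset of $[0,L_i(e)]$ of measure at most $r_i(e)$. Suppose the $m$ intervals $[0,p_i]$ are covered except for total measure $\Delta$. Then \eqref{eq:support} holds, because only packets with $L_i(e)>j_i$ can cover points of $(j_i,p_i]$, and $u_e(S)\ge\sum_{i\in S}r_i(e)$. The points $r(e)$ may be chosen in hindsight.

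\subsection{The code}
Put $\gamma=\sqrt\Delta$ and $n'=(1-2\gamma)n$.
\begin{enumerate}
\item The common randomness labels each time independently: as a pilot with probability $\gamma$, and as belonging to stream $h$ with probability $(1-\gamma)\lambda_h$. It also supplies i.i.d.\ $Q$ pilot symbols, and an independent i.i.d.\ $Q_i$ codeword for every packet, user $i$ and finite binary string.
\item At pilot times the users send the pilot symbols. In packet $e$, user $i$ sends the codeword indexed by the first $\lceil n'L_i(e)\rceil$ bits of $\vr w_i$.
\item After frame $b$ the receiver feeds back $W_b$, the empirical channel of the pilots of that frame. This takes $O(\log n)$ bits.
\item The receiver then examines all tuples of strings of lengths $\lceil n'(p_i+\Delta)\rceil$. Such a candidate determines the inputs in every packet of $\cE$. It \emph{passes} if in each of these packets $(b',h)$ its joint type with the output is within $\eta_n$ of $Q\times W_{b'}$. Here $\eta_n\to0$ slowly enough.
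\item The receiver takes any passing candidate and outputs the first $\lfloor n(p_i-C\sqrt\Delta)^+\rfloor$ bits of string $i$, where $C=2\log|\cY|+m+3$. If none passes, it outputs empty strings. It keeps this output until the next frame ends.
\end{enumerate}

\begin{lemma}\label{lem:code}
For any schedule the code satisfies $\vr X\sim Q^n$. There are sets $J$ with $Q^n(J)\to0$ such that the following event has conditional probability tending to 1, uniformly in $\vr w$, $\vr y$ and $\vr x\notin J$. At the end of every frame $b$ the output strings are correct and have the lengths stated in step 5, and the empirical channel is within $o(1)$ of $\bar W_b$.
\end{lemma}

\section{Proofs of the main results}
\subsection{Proof of Lemma \ref{lem:code}}
Fix $\vr w$ and $\vr y$. The labels and the pilot symbols determine all the $W_b$, and hence which codewords are sent. These codewords are distinct entries of the codebook. Therefore $\vr X\sim Q^n$, independently of the labels. Given $\vr X$ and the labels, the codewords that are not sent keep their original joint law.

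Let $J$ consist of the inputs whose type in some frame differs from $Q$ by more than $n^{-1/3}$. Then $Q^n(J)\to0$. Fix $\vr x\notin J$ and apply Chebyshev's inequality to the labels. With probability $1-o(1)$, every packet $(b,h)$ has $(1-\gamma)\lambda_hn/B+o(n)$ symbols, and the joint types of the packets and of the pilots are within $o(1)$ of the joint type of their frame. All these types are then within $o(1)$ of $Q\times W_b$. Since $Q>0$, this gives the claim about the empirical channel. It also shows that the true candidate passes.

Consider the candidates whose longest common prefix with $\vr w_i$ has length $n'j_i$ for each $i$, and put $d=\sum_i(p_i-j_i)^+$. There are at most $2^{n'(d+m\Delta)+m}$ of them. In packet $e$, such a candidate uses unsent codewords exactly for the users in $S_e=\{i:L_i(e)>j_i\}$.

By the method of types, $\ell$ fresh symbols of the users in $S$ form a given joint type $P$ with the fixed remaining sequences with probability at most $2^{-\ell I_P(X_S;Y|X_{S^c})}$. The packets are independent. So by \eqref{eq:support} the candidate passes with probability at most
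\[
2^{-(1-\gamma)n\sum_{e\in\cE}u_e(S_e)+o(n)}\le2^{-(1-\gamma)n(d-\Delta)+o(n)} .
\]
The probability that one of these candidates passes is thus at most $2^{-n(\gamma d-(m+1)\Delta)+o(n)}$.

Taking $j=0$ in \eqref{eq:support} gives $p(N)\le\log|\cY|+\Delta$, so only polynomially many $j$ occur. Hence with probability $1-o(1)$ every passing candidate has $d<(m+2)\sqrt\Delta$. Its string $i$ is then correct on at least $n'(p_i-d)\ge n(p_i-C\sqrt\Delta)$ initial bits. A union bound over the $B$ frames completes the proof. \qed

\subsection{A converse lemma}
In the converses we take a sequence of systems with $\epsilon\to0$ and $n\to\infty$, in a fixed setting. The messages $M_i$ are independent sequences of fair bits. Truncating the output strings at a large constant times $n$ preserves our guarantees, so we assume the rates are bounded.

Run a system over a memoryless channel with matrix $W^{(k)}$ at time $k$. Given the messages, $(\vr x,\vr y)$ has probability $Q^n(\vr x)\prod_kW^{(k)}(y_k|x_k)$. The product does not involve $Z$, so the law of $Z$ given $(\vr x,\vr y)$ is the one in the definition of achievability. Thus the guarantee holds with probability $1-o(1)$, and the empirical channel converges in probability to the time average of the $W^{(k)}$.

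\begin{lemma}\label{lem:conv}
Let the first $\lfloor tn\rfloor$ symbols pass through $W$, with outputs $\vr Y'$, and the rest through $V$. Suppose that prefixes with bounded rates $R'$ are decoded from $(\vr Y',Z)$, and prefixes with bounded rates $R$ from $(\vr Y,Z)$, with error probability $o(1)$. Then for every $S$,
\begin{align}
n\,\E R(S)&\le I(M_S;\vr Y|M_O,Z)+o(n)\qquad\text{for every }O\subset S^c,\label{eq:fano}\\
\E R'(S^c)+\E R(S)&\le t\,I_W(N)+(1-t)\,I_V(S)+o(1).\label{eq:conv}
\end{align}
\end{lemma}

\begin{proof}
Let $\ell=O(n)$ bound the lengths of the strings. The first $\ell$ bits of the messages in $S$ have entropy $\ell|S|$ given $(M_O,Z)$. Given also $\vr Y$, their entropy is at most $1+\ell|S|-n\E R(S)+o(\ell)$, as is seen by conditioning on whether an error occurred. This gives \eqref{eq:fano}. In the same way $n\E R'(S^c)\le I(M_{S^c};\vr Y'|Z)+o(n)$.

Add this to \eqref{eq:fano} with $O=S^c$. By the chain rule the two informations sum to
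\[
I(M_N;\vr Y'|Z)+\sum_{k>tn}I(M_S;Y_k|\vr Y^{k-1},M_{S^c},Z).
\]
In the $k$th term the conditioning determines $X_{S^c,k}$, and $X_k\sim Q$. So the term is at most $H(Y_k|X_{S^c,k})-H(Y_k|X_k)=I_V(S)$. Likewise $I(M_N;\vr Y'|Z)\le tnI_W(N)$.
\end{proof}

When the guarantee concerns only time $n$, we obtain $R'$ by padding $\vr Y'$ with a constant letter and running the decoder. This simulates a continuation by the channel $V_0$ that always outputs that letter. So $R'$ satisfies the guarantee for the channel $tW+(1-t)V_0$. We always take a letter that $W$ does not use, and then this channel has rank function $tI_W$.

\subsection{Proof of Theorem \ref{th:char}}
If $\psi$ is achievable at all times, Lemma \ref{lem:conv} applies with $\E R'\ge t\psi(W)-o(1)$ and $\E R\ge\psi(tW+(1-t)V)-o(1)$. Since $I_W(N)-\psi_{S^c}(W)=\psi_S(W)$, inequality \eqref{eq:conv} becomes \eqref{eq:char}.

Conversely, assume \eqref{eq:char} and use one stream. Put $g(b)=\frac bB\psi(\bar W_b)$ and $g(0)=0$. By \eqref{eq:char} with $t=(b-1)/b$, the coordinates of $g(b)-g(b-1)$ in any set $S$ sum to at most $u_b(S)$. Since $u_b$ is nondecreasing, the positive part $r(b)$ of this difference lies in $\cP(u_b)$.

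Take the targets $p(b)=r(1)+\dots+r(b)\ge g(b)$, and in frame $b$ use the lengths $p(b-1)+\Delta\ge p(b)$. Frame $b$ covers $(p_i(b-1),p_i(b)]$ for each $i$, so \eqref{eq:support} holds.

Lemma \ref{lem:code} now gives the required rates at the ends of frames, up to $C\sqrt\Delta+o(1)$. For other times fix a small $\delta>0$. If $k\le\delta n$, the required rate is $O(\delta)$. If $k>\delta n$, then $k/n$ and $\hat W_k$ are within $O(1/(\delta B))$ of their values at the end of the previous frame. As $\psi$ is uniformly continuous, it suffices to take $B$ large. \qed

\subsection{Proof of Theorem \ref{th:shapley}}
Each coordinate of a corner of $I_W$ has the form $I(X_i;Y|X_T)$, which is convex in $W$. Hence $\Sh(I_W)$ is convex in $W$. Since $\Sh(I_V)\in\cP(I_V)$, inequality \eqref{eq:char} holds, and the Shapley value is achievable at all times.

Now suppose $\Phi$ is achievable in every setting. Let $\mathcal D$ be the set of all $I_W$ over all settings. It is a convex cone: parallel channels give sums, and random erasures give multiples in $[0,1]$. For nonempty $T$ it contains
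\[
u^T(S)=\mathbf 1\{S\cap T\ne\emptyset\},
\]
the rank function of the sum modulo 2 of fair bits of the users in $T$.

Given $v,u\in\mathcal D$, choose channels with $I_W=2v$ and $I_V=2u$. Passing to product input alphabets and disjoint output letters, we may put them in one setting with $V_0$. Lemma \ref{lem:conv} with $t=1/2$ gives $\Phi_{S^c}(v)+\Phi_S(v+u)\le v(N)+u(S)$, that is,
\[
\Phi_S(v+u)-\Phi_S(v)\le u(S).
\]
Equality holds for $S=N$. Using $S=\{i\}$ and $S=N\setminus\{i\}$ we get $0\le\Phi_i(v+u)-\Phi_i(v)\le u(i)$. In particular
\begin{equation}\label{eq:null}
\Phi_i(v+a\,u^T)=\Phi_i(v)\qquad\text{for }v\in\mathcal D,\ a\ge0,\ i\notin T .
\end{equation}
The Shapley value has the same property.

We have $u^T(N)-u^T(S^c)=\mathbf 1\{T\subset S\}$. By M\"obius inversion, every $v\in\mathcal D$ can therefore be written as $\sum_Ta_Tu^T$ with real coefficients. Fix $a\ge\max_Ta_T$, and call $T$ \emph{low} if $a_T<a$. We prove $\Phi(v)=\Sh(v)$ by induction on the number of low sets.

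If user $i$ is outside some low set $T$, raise $a_T$ to $a$. The result stays in $\mathcal D$, and by \eqref{eq:null} neither $\Phi_i$ nor $\Sh_i$ changes. So $\Phi_i(v)=\Sh_i(v)$ by induction. The remaining users belong to every low set, and $v$ is invariant under exchanging any two of them. Both rules thus divide the same remainder equally among them. This also covers the case of no low sets. \qed

\subsection{Proof of Theorem \ref{th:two}}
\emph{Converse.} Take fair binary inputs and $\cY=\{0,1,2,3\}$. Let $W$ output $x_1\oplus x_2$, let $V$ output $2+x_2$, and let $t=1/2$. The guarantee for $(W+V_0)/2$ gives $\E R'(N)\ge\max(\alpha,\beta)/2-o(1)$. The channel $(W+V)/2$ has equal rate $1/2$, and $I_V(1)=0$. So \eqref{eq:conv} with $S=\{1\}$ gives
\[
\E R'_2+\alpha/2\le1/2+o(1).
\]
The same holds with the users exchanged. Adding, we get $2\alpha+\max(\alpha,\beta)\le2$. Taking $S=\emptyset$ gives $\beta\le1$.

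\emph{The schedule.} It suffices to treat $\alpha\in[1/2,2/3]$ and $\beta=2-2\alpha$. There is a \emph{front} stream of share $\alpha$ and a \emph{back} stream of share $1-\alpha$. Put $s_b=v_b(N)$. We keep a vector $q(b)$, with $q(0)=0$, and a list of debts of past frames. A debt measures the information still needed to resolve the collisions of a frame. There are two kinds of frames.
\begin{itemize}
\item Frame $b$ is \emph{direct} if no debt is outstanding at its start and $q_i(b-1)<(1-\alpha)s_{b-1}$ for some user $i$. Let $r(b)$ be the corner of $u_b$ with $r_i(b)=u_b(i)$, and put $q(b)=q(b-1)+r(b)$.
\item Otherwise let $r(b)$ be either corner. The frame incurs the debt $\alpha\,(u_b(1)+u_b(2)-u_b(N))$, which is at most $\alpha u_b(i)$ for both $i$. A budget $(1-\alpha)u_b(N)$ then pays debts, oldest first, including the new one. If a fraction $\theta$ of the budget is left, put
\[
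q_i(b)=q_i(b-1)+\alpha u_b(i)+\theta(1-\alpha)r_i(b),\qquad i=1,2 .
\]
\end{itemize}
In both cases $q(b)\le q(b-1)+\Delta$. The front packet of frame $b$ has lengths $q(b-1)+\Delta$. So does the back packet, if the debt outstanding at the start of the frame is below $\Delta$. Otherwise the back packet has lengths $q(g)$, where $g$ is the first frame such that the outstanding debts of frames $1,\ldots,g$ total at least $\Delta$.

Let $h$ be the oldest frame with unpaid debt at the end, or $h=B+1$ if there is none. The final target is $p=q(h-1)$.

\emph{The covering.} For each $b<h$ we cover the intervals $(q_i(b-1),q_i(b)]$. A direct frame covers its own intervals, using the points $\alpha r(b)$ and $(1-\alpha)r(b)$.

The back packet of any other frame $b'$ uses the point $(1-\alpha)r(b')$, divided in the same proportions as its budget. Each part goes to the intervals of the frame that it paid, and the unspent part goes to frame $b'$ itself. The budget is below $\Delta$, so the lengths of the packet reach all these intervals.

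A fully paid frame $b$ receives from these payments a vector $z\ge0$ with $z_1+z_2$ equal to its debt. Its front packet covers the rest, using the point with coordinates $\alpha u_b(i)-z_i$. This point is nonnegative and has sum $\alpha u_b(N)$, so it lies in $\cP(\alpha u_b)$.

All packets of frames up to $h$ belong to $\cE$. A later back packet also belongs to $\cE$ as long as the outstanding debts of the frames before $h$ total at least $\Delta$, since then $g<h$. The packets outside $\cE$ therefore account for less than $\Delta$ of the covering, and \eqref{eq:support} holds.

\emph{The rates.} By induction, $q_1(b)+q_2(b)$ equals $s_b$ plus the outstanding debt. Also
\[
q_i(b)\ge\alpha v_b(i)-\Delta .
\]
Indeed, $q_i$ grows by at least $\alpha u_b(i)$, except in a direct frame that favors the other user. In such a frame $q_i(b-1)>\alpha s_{b-1}\ge\alpha v_b(i)-\Delta$. So if no debt remains at the end, then $p(N)=s_B$ and $p_i\ge\alpha\sigma(v_B)-\Delta$.

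Otherwise let $\tau\ge0$ be the last frame after which no debt was outstanding. Frame $\tau+1$ is not direct, so $q_i(\tau)\ge(1-\alpha)s_\tau$ for both users. All later budgets were spent in full, on debts of the frames $\tau+1,\ldots,h$. These debts total at most $q_i(h)-q_i(\tau)$. Hence $q_i(h)\ge(1-\alpha)s_B$, and $p_i\ge(1-\alpha)s_B-\Delta$ for both users. Since $\alpha\le2/3$, we have $(1-\alpha)s_B\ge\alpha s_B/2\ge\alpha\sigma(v_B)$.

In both cases $\min_ip_i\ge\alpha\sigma(v_B)-\Delta$ and $p(N)\ge\beta v_B(N)-2\Delta$. Since $v_B\ge I_{\bar W_B}$, Lemma \ref{lem:code} with large $B$ gives the guarantee. \qed

\subsection{Proof of Theorem \ref{th:many}: part (a) and the lower bound}
The Shapley value satisfies $\Sh_i(u)\ge u(i)/m\ge\sigma(u)/m$, so it achieves $(1/m,1)$. For the converse let $W$ output the sum modulo 2 of $m$ fair bits, and let $t=1/2$. Then $\E R'(N)\ge1/2-o(1)$, so some $i$ has $\E R'(N\setminus\{i\})\ge\frac{m-1}{2m}-o(1)$. Let $V$ output, in new letters, all inputs except that of user $i$. The channel $(W+V)/2$ has equal rate $1/2$, and \eqref{eq:conv} with $S=\{i\}$ gives $\alpha\le1/m$. This proves (a).

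\emph{The schedule for (b).} Put $D=16m^2$, $\Lambda=\lceil\log(8mD)\rceil$, $K=\lceil\sqrt{m\Lambda}\rceil$ and $\kappa=1/(32K)$. In frame $b$ let $c_i(b)=v_{b-1}(i)+\Delta$. Since $c_i(b)\ge v_b(i)$,
\begin{equation}\label{eq:early}
\sum_{b:\,c_i(b)<x}u_b(i)\le x\qquad\text{for every }x>0 .
\end{equation}
User $i$ is in \emph{class} $l\in\mathbb Z$ if $c_i(b)\in[D^l,D^{l+1})$. A class is \emph{crowded} if it has more than $K$ users. A \emph{level} is an integer power of 2. Level $\rho$ is \emph{active} in a frame if the interval of some crowded class meets $[\rho/8,m\rho]$. A class activates at most $\Lambda$ levels, so at most $m\Lambda/K\le K$ levels are active.

There are $K$ streams of share $1/(2K)$. Each active level $\rho$ takes one of them, with all lengths equal to $\kappa\rho$. Unused streams have lengths zero. There is also a \emph{main} stream of share $1/2$. For a user $i$ in class $l$ put
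\[
r_i(b)=\frac{u_b(i)}{4m}+\mathbf 1\{l\text{ is not crowded}\}\,\frac{(u_b(i)-\mu_{l-2})^+}{8K},
\]
where $\mu_l$ is the largest $u_b(j)$ among the users in classes at most $l$, or 0 if there are none. Let $d(b)=r(1)+\dots+r(b)$. The main packet of frame $b$ has lengths $d(b-1)+\Delta$.

We check that $r(b)\in\cP(u_b/2)$. Given a nonempty $S$, let $a=\max_{i\in S}u_b(i)\le u_b(S)$. Let $a_l$ be the same maximum over the members of $S$ in class $l$, or 0 if there are none. The first terms sum over $S$ to at most $a/4$. The second terms sum to at most $\frac18\sum_l(a_l-\mu_{l-2})^+$. For $l$ of one parity the intervals $(\mu_{l-2},a_l]$ are disjoint subsets of $(0,a]$, since $a_l\le\mu_l$. So the second sum is also at most $a/4$.

\emph{The target.} If $\sigma(v_B)<2\Delta$, take $p=0$. Otherwise take the level $\rho\in(\sigma(v_B)/2,\sigma(v_B)]$, and put $p_i=\max(d_i(B),\kappa\rho)$.

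Let $U=\{i:d_i(B)<\kappa\rho\}$ and $i\in U$. Then $v_B(i)\le4m\,d_i(B)\le m\rho/8$, so $c_i(b)\le m\rho$ in all frames. Consider the frames in which $\rho$ is inactive and $c_i(b)\ge\rho/8$. In these frames the class $l$ of $i$ is not crowded, and every user $j$ in a class at most $l-2$ has $c_j(b)<m\rho/D=\rho/(16m)$. By \eqref{eq:early}, the values $\mu_{l-2}$ sum over these frames to at most $\rho/16$. So the values $u_b(i)$ sum over them to at most $8Kd_i(B)+\rho/16\le5\rho/16$.

The frames with $c_i(b)<\rho/8$ add at most $\rho/8$. Thus the frames in which $\rho$ is inactive contribute at most $\rho/2$ to $v_B(i)$. Rank functions are subadditive, so for every $S\subset U$,
\[
\sum_{b:\ \rho\text{ active}}u_b(S)\ \ge\ v_B(S)-|S|\rho/2\ \ge\ |S|\rho/2 .
\]

The main packets and the packets of level $\rho$ all belong to $\cE$. By covering, the main packets contribute at least $\sum_i(d_i(B)-j_i)^+$ to the left side of \eqref{eq:support}. With $S=\{i\in U:j_i<\kappa\rho\}$, the packets of level $\rho$ contribute at least $|S|\rho/(4K)\ge|S|\kappa\rho$. Together these give \eqref{eq:support}.

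In all cases $p_i\ge\sigma(v_B)/(64K)-\Delta$, so $\alpha_m\ge1/(64K)$ by Lemma \ref{lem:code}. Finally $\Lambda\le11\log m$, which gives $64K\le300\sqrt{m\log m}$. \qed

\subsection{Proof of Theorem \ref{th:many}: the upper bound}
We use $K=\lfloor\sqrt m\rfloor$ disjoint groups $G_1,\ldots,G_K$ of $K$ users, each group much weaker than the one before. A group can be heard only when the inputs of all earlier groups are known. To give every member a large share, a group must leave its own inputs unresolved, and this hides the later groups.

\emph{Step 1: the channel.} The inputs are fair signs. For $1\le g\le K+1$, the \emph{address} $A_g$ is the vector of inputs of the groups before $g$, so $A_1$ is constant. Let $s_g$ be the product of the inputs in $G_g$.

Let $\xi$ be a real vector indexed by the values of $A_g$, with $\|\xi\|_1\le1$. Let $P_\xi$ be the law on sign vectors $y$, with the same index set, that has density $1+\theta_g\langle\xi,y\rangle$ relative to the uniform law. Here $0<\theta_g\le1/2$. The channel $W$ outputs conditionally independent components $Y_1,\ldots,Y_K$. Component $Y_g$ has law $P_\xi$ with $\xi=s_g\mathbf 1_{A_g}$, where $\mathbf 1_a$ denotes a unit vector.

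Thus the entry of $Y_g$ at position $A_g$ is $s_g$ seen through a binary symmetric channel, and the other entries are noise. That binary channel has capacity $c_g=D(P_{\pm\mathbf 1_a}\|P_0)\ge\frac12\theta_g^2\log e$. Bounding divergence by $\chi^2$, and using that the densities are at least $1/2$, we get
\begin{equation}\label{eq:chi}
D(P_\xi\|P_{\xi'})\le4c_g\|\xi-\xi'\|_2^2 .
\end{equation}
Fix $\delta\in(0,1)$, put $c_0=1$, and choose the $\theta_g$ so that $c_g\le\delta c_{g-1}/m$.

\emph{Step 2: what the guarantee requires.} Use block length $2n$, with $W$ in the first half. From now on $\vr Y=(\vr Y_1,\ldots,\vr Y_K)$ denotes the outputs of the first half. For $i\in G_g$, let $O$ consist of all users except $i$ and the groups before $g$. Let the second half output the inputs of $O$, in new letters. One finite alphabet accommodates all these continuations.

In the averaged channel, $\{i\}$ has rank at least $c_g/2$. Every other nonempty set has rank at least $c_{g-1}/2\ge mc_g/2$. So the equal rate is at least $c_g/2$. The outputs of the second half are functions of $(\vr Y,M_O,Z)$. By \eqref{eq:fano}, the $(\alpha,0)$ guarantee implies
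\begin{equation}\label{eq:need}
I(M_i;\vr Y|M_O,Z)\ge\alpha nc_g-o(n)\qquad\text{for all $g$ and all }i\in G_g .
\end{equation}
The rest of the proof concerns only the first half.

\emph{Step 3: side information.} Let $F$ be the feedback of the first half, and put $H_g=\lceil nc_g/m\rceil$. For each $g$, independently of everything else, draw a number uniformly from $\{0,\ldots,H_g-1\}$ and that many i.i.d.\ uniform times in $\{1,\ldots,n\}$. Let $\Pi_g$ list these times and the values of $A_{g+1}$ at them. Define
\[
U_g=(\vr Y_g,\Pi_g),\qquad\cA_1=(Z,F),\qquad\cA_{g+1}=(\cA_g,U_g).
\]
Let $M_{<g}$ be the messages of the groups before $g$, and $M_{\ge g}$ all the other messages. The inputs of user $i$ are functions of $(M_i,Z,F)$.

Compare the true law $\mathbb P$ with a law $\tilde{\mathbb P}$ under which $F$ is drawn uniformly, independently of $(M_N,Z)$, and the resulting inputs are sent through $W$. Zero-rate feedback gives $\mathbb P\le2^{o(n)}\tilde{\mathbb P}$, so $D(\mathbb P\|\tilde{\mathbb P})=o(n)$. By the chain rule, the expected divergence between corresponding conditional laws is also $o(n)$. This has two consequences under $\mathbb P$.

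(i) Under $\tilde{\mathbb P}$, the messages in $M_{\ge g}$ are independent of each other and of $(\cA_g,M_{<g})$. Hence
\[
I(M_{\ge g};\cA_g,M_{<g})=o(n),\qquad\sum_{i\in G_g}I(M_i;U_g|\cA_g)\le I(M_{G_g};U_g|\cA_g)+o(n).
\]
In the second relation the error is at most the expected divergence of the law of $M_{G_g}$ given $\cA_g$ from the product of its marginals.

(ii) Let $\cA$ be any subcollection of the variables in $\cA_g$ that includes $Z$ and $F$. Under $\tilde{\mathbb P}$, the law of $Y_{g,t}$ given $(M_N,\cA,\vr Y_g^{t-1})$ is $P_\xi$ with $\xi=s_{g,t}\mathbf 1_{A_{g,t}}$. By Pinsker's inequality, under $\mathbb P$ it is within $o(1)$ of $P_\xi$, on average over $t$ and the conditioning. Its divergence from $P_0$ is therefore $c_g+o(1)$ on average. The values in $\Pi_g$ comprise at most $mH_g$ bits, so
\begin{equation}\label{eq:small}
I(M_N;\vr Y_g|\cA)\le nc_g+o(n),\qquad I(M_N;U_g|\cA)\le2nc_g+o(n).
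\end{equation}

\emph{Step 4: the posterior of the address is stable.} Let $T$ be an independent uniform time, and put $\Xi=(M_{\ge g},U_g)$. Let $\pi_g$ be the law of $A_{g,T}$ given $(\cA_g,T)$.

For $g\ge2$, let $\cA^-$ be $\cA_g$ without $\Pi_{g-1}$. Put $H=H_{g-1}$, and let $T_1,\ldots,T_H$ be independent uniform times. The number of entries of $\Pi_{g-1}$ is uniform, so the chain rule gives
\begin{align*}
H\cdot I(A_{g,T};\Xi|\cA_g,T)&=I(A_{g,T_1},\ldots,A_{g,T_H};\Xi\,|\,\cA^-,T_1,\ldots,T_H)\\
&\le I(M_{<g};\Xi|\cA^-)\le2nc_g+o(n).
\end{align*}
The last step uses (i) and \eqref{eq:small}. Thus $I(A_{g,T};\Xi|\cA_g,T)\le2\delta+o(1)$.

Let $\pi'$ be the law of $A_{g,T}$ given $(\cA_g,T)$ and any function of $(\Xi,T)$. By Pinsker's inequality, for all but finitely many systems in our sequence,
\begin{equation}\label{eq:stable}
\E\|\pi'-\pi_g\|_1\le\eta,\qquad\text{where }\eta=2\sqrt\delta .
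\end{equation}
For $g=1$ this holds trivially.

\emph{Step 5: choosing a group and a user.} The numbers $\chi_g=\E\|\pi_g\|_2^2$, $1\le g\le K+1$, lie in $[0,1]$. So some $g\le K$ has $\chi_g-\chi_{g+1}\le1/K$. By (i) and \eqref{eq:small}, some $i\in G_g$ has
\begin{equation}\label{eq:share}
I(M_i;U_g|\cA_g)\le2nc_g/K+o(n).
\end{equation}
Fix these $g$ and $i$. Given $(\cA_{g+1},T)$, let $\nu$ be the law of the inputs $X_{G_g,T}$, and let $\mu$ be the mean of $X_{i,T}$.

We have $A_{g+1,T}=(A_{g,T},X_{G_g,T})$, and $X_{G_g,T}$ is determined by $(\cA_g,T,\Xi)$. Condition first on $(\cA_g,T,\Xi)$ and then average given $(\cA_{g+1},T)$. By \eqref{eq:stable} this gives $\E\|\pi_{g+1}-\pi_g\otimes\nu\|_1\le\eta$.

On probability vectors $\|\cdot\|_2^2$ is 2-Lipschitz for $\|\cdot\|_1$. Also $\|\nu\|_2^2\le(1+\mu^2)/2$, since passing to a marginal can only increase this norm. Hence $\chi_{g+1}\le\E[\|\pi_g\|_2^2(1+\mu^2)/2]+2\eta$, and so
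\begin{equation}\label{eq:mmse}
\E\big[\|\pi_g\|_2^2(X_{i,T}-\mu)^2\big]=\E\big[\|\pi_g\|_2^2(1-\mu^2)\big]\le2/K+4\eta .
\end{equation}

\emph{Step 6: this user conveys little.} Note that $M_{\ge g}=(M_i,M_O)$. In \eqref{eq:need}, reveal $\cA_g$ first, then $\vr Y_g$, then the later components. By (i), \eqref{eq:small} and $\sum_{h>g}c_h\le\delta c_g$,
\begin{equation}\label{eq:split}
I(M_i;\vr Y|M_O,Z)\le I(M_i;\vr Y_g|\cA_g,M_O)+\delta nc_g+o(n).
\end{equation}

Draw $\tilde U$ from the law of $U_g$ given $(\cA_g,M_i)$, conditionally independently of everything else. Then $I(M_i;\tilde U|\cA_g,M_O)\le I(M_i;U_g|\cA_g)$, so
\begin{equation}\label{eq:copy}
I(M_i;\vr Y_g|\cA_g,M_O)\le I(M_i;U_g|\cA_g)+\sum_{t=1}^nI(M_i;Y_{g,t}|\vr Y_g^{t-1},\cA_g,M_O,\tilde U).
\end{equation}
Let $\tilde\mu$ be $\mu$ evaluated at $\tilde U$ in place of $U_g$. The triples $(\cA_g,M_i,\tilde U)$ and $(\cA_g,M_i,U_g)$ have the same law, so \eqref{eq:mmse} holds for $\tilde\mu$.

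Consider the term $t=T$ of the sum. The sign $s_{g,T}X_{i,T}$ is the product of the other inputs in $G_g$. So $\xi'=\tilde\mu\,s_{g,T}X_{i,T}\,\pi_g$ is determined by the conditioning, and $P_{\xi'}$ can serve as a reference law for $Y_{g,T}$.

When $M_i$ is given as well, $\tilde U$ can be dropped from the conditioning. By (ii), the law of $Y_{g,T}$ is then within $o(1)$, on average, of $P_\xi$ with $\xi=s_{g,T}\pi'$. Here $\pi'$ is the law of $A_{g,T}$ given $(\cA_g,T,M_{\ge g},\vr Y_g^{T-1})$. The reference densities are at least $1/2$, so this approximation changes the expected divergence by $o(1)$. By \eqref{eq:chi}, the sum in \eqref{eq:copy} is at most $4nc_g\E\|\xi-\xi'\|_2^2+o(n)$.

Since $\|\pi'-\pi_g\|_2^2\le\|\pi'-\pi_g\|_1$, inequalities \eqref{eq:stable} and \eqref{eq:mmse} give
\[
\E\|\xi-\xi'\|_2^2\le2\,\E\|\pi'-\pi_g\|_2^2+2\,\E\big[\|\pi_g\|_2^2(X_{i,T}-\tilde\mu)^2\big]\le4/K+10\eta .
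\]
Combining this with \eqref{eq:need}, \eqref{eq:share}, \eqref{eq:split} and \eqref{eq:copy}, we obtain $\alpha\le18/K+40\eta+\delta$. Since $\delta$ was arbitrary, $\alpha_m\le18/K$. \qed

\section{Examples}
\subsection{Decoding orders}
The first paragraph of the proof of Theorem \ref{th:shapley} applies to any fixed mixture of corners. Each such mixture is therefore achievable at all times. For two users the symmetric mixture gives user 1 the average of $I(X_1;Y)$ and $I(X_1;Y|X_2)$, computed for the empirical channel.

\subsection{The question of the introduction}
The Shapley value delivers $(1/4,1/4)$ if the second half is constant, and $(1/4,3/4)$ if it carries $x_2$. In the latter case the max-min fair point is $(1/2,1/2)$. By Theorem \ref{th:many}(a), for every $m\ge2$ there is a setting in which the max-min fair rule is not achievable.

The schedule of Theorem \ref{th:two} with $\alpha=2/3$ behaves differently. After the first half it has decoded about $n/6$ bits of each message. It holds another $n/6$ bits of each in unresolved collisions, which either user can resolve for the other. Each user ends with rate at least $1/6$ if the second half is constant, and at least $1/3$ otherwise, up to $\epsilon$.

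\subsection{Application to other channel models}
Consider a memoryless multiple access channel governed by an arbitrary fixed state sequence. The empirical channel approaches the state-averaged channel in probability, so the direct results hold for the region of the averaged channel. The converses use only memoryless channels that switch once. Under the prescribed prior, the limitations found here are thus already present in that model.

\section{Further study}
The following questions remain open:
\begin{itemize}
\item Closing the factor $\sqrt{\log m}$ in Theorem \ref{th:many}(b).
\item Deciding whether its upper bound holds with unlimited feedback. Step 3 of the proof uses the zero feedback rate.
\item Characterizing the achievable rate functions that are not sum-rate optimal.
\item Finding the achievable rules for real-valued channels, with the region defined by empirical correlations. The proof of Theorem \ref{th:shapley} uses disjoint output alphabets and does not apply there.
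\end{itemize}

\end{document}
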